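# Complete Causal Discovery by Test-Wise Deletion Is coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strobl, Visweswaran and Spirtes showed that FCI can use test-wise deletion, confirmed by list-wise deletion, when values are missing not at random. They assume that no missingness mechanism affects a measured variable, a selection variable or another mechanism. Their procedure returns the same graph as list-wise deletion, although its tests can prove more. We determine the cost of extracting every causal relation that the tests prove. We work with a conditional independence oracle in their model, which allows latent variables and any number of indicators per mechanism. Deciding whether the tests identify a causal relation is coNEXP-complete when the input is the true DAG. This holds for test-wise tests alone, with list-wise tests added, and with deletion over arbitrary sets of variables. For $p$ variables, a sound and complete algorithm runs in time $2^{2^{O(p)}}$, and none runs in time $2^{2^{o(p)}}$ under the exponential time hypothesis. Without any complexity hypothesis, no sound calculus with polynomially long, efficiently checkable derivations is complete. The problem remains coNP-hard with five incomplete variables, one childless indicator and no selection bias.

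## 1 The Problem

A dataset with missing values contains many complete datasets, one for each choice of columns. Each suffers from its own selection bias when values are missing not at random. Strobl, Visweswaran and Spirtes [18] use two of them for each conditional independence (CI) query. Their wrapper first tests on the rows that are complete for the variables of the query, and then confirms any independence on the fully observed rows. FCI with this wrapper recovers the list-wise graph, so it inherits Zhang's completeness theorem [24].

That completeness is relative to the list-wise tests only. A disagreement between the two tests also carries causal information, and the wrapper discards it. Section 3 gives four variables for which the wrapper establishes no cause while its own tests prove one. We therefore ask whether the method can be improved until it reports everything that its tests imply.

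Three lines of work come close to this question. The first analyzes or corrects test-wise deletion in the PC algorithm [21, 23], and it excludes latent confounders. The second integrates datasets over overlapping variables [19, 20]. It assumes one underlying ancestral graph, so there are only $2^{O(p^2)}$ candidates to examine. The third proves hardness for other tasks: NP-hardness of complete orientation under background knowledge [25], and NEXP-completeness of satisfiability for counterfactual formulas with summation [3]. We know of no earlier complete algorithm or complexity lower bound for the tests of [18].

We give matching upper and lower bounds. Section 2 collects background, and Section 3 defines identification. Section 4 encodes a coloring problem in a missingness model: an incomplete variable serves as a color, and the columns chosen for deletion determine which constraints apply. Section 5 proves the encoding correct and bounds the size of the models that must be considered. Section 6 derives the main theorems, and Section 7 concludes.

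## 2 Preliminaries

### 2.1 Graphs

We use the graphical terminology of [18]. We write $\mathbf{An}(\cdot)$ for ancestors, with every vertex its own ancestor, and $\perp_d$ for d-separation. Within a DAG, $O_i\leftrightarrow O_j$ abbreviates a new latent common parent. We need three standard facts.

**(W)** Two vertices outside $\mathbf J$ are d-connected given $\mathbf J$ if and only if some walk joins them on which an interior occurrence of a vertex is a collider exactly when it lies in $\mathbf J$ [7, 15].

**(M)** They are d-separated given $\mathbf J$ if and only if $\mathbf J$ separates them in the moral graph of the ancestors of the two vertices and $\mathbf J$ [8].

**(M′)** Let $\pi$ be active given $\mathbf J$. Take a subpath whose ends are not colliders on $\pi$ and lie in an ancestrally closed set containing $\mathbf J$. Its ends and non-colliders then form a path that avoids $\mathbf J$ in the moral graph of that set. Indeed, each vertex of the subpath is an ancestor of an end or of a collider.

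### 2.2 Missingness

As in [18], a DAG has observed variables $\mathbf O$, latent variables and selection variables $\mathbf S$, with $|\mathbf O|=p$. There are $q\le p$ *mechanisms* $M_1,\dots,M_q$, each a nonempty set of latent binary *indicators*. An observed variable is either *complete* or assigned to one mechanism, in which case it is measured when all indicators of that mechanism equal one. Every mechanism is assigned some variable. We call this assignment the *pattern*.

Deleting the rows that are incomplete on $\mathbf V\subseteq\mathbf O$ conditions on the *selection set* $\mathbf S_{\mathbf V}$. This is the union of $\mathbf S$ and the mechanisms of the variables in $\mathbf V$.

**Assumption 1 [18].** No indicator is an ancestor of an observed variable, a member of $\mathbf S$, or an indicator of another mechanism.

A *model* is a DAG with a pattern that satisfies Assumption 1. Like [18], we assume d-separation faithfulness, so the CI oracle reports d-separation.

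### 2.3 Two Hard Problems

*Oracle-3-satisfiability* takes a Boolean formula $\Phi(w,i_1,i_2,i_3,t_1,t_2,t_3)$, where $w$ has $r$ bits, each $i_k$ has $s$ bits and each $t_k$ is one bit. It asks whether some $f:\{0,1\}^s\to\{0,1\}$ makes
$$\Phi(w,i_1,i_2,i_3,f(i_1),f(i_2),f(i_3))$$
true for all $w,i_1,i_2,i_3$. This problem is NEXP-complete [2].

Three-colorability of planar graphs of maximum degree four is NP-complete [4]. These graphs can be four-colored in polynomial time by the constructive form of Brooks' theorem [9].

The exponential time hypothesis (ETH) implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$ [6].

## 3 Identification by Deletion

A *query* asks whether $O_i\perp_d O_j\mid \mathbf W\cup\mathbf S_{\mathbf V}$, where $\{O_i,O_j\}\cup\mathbf W\subseteq\mathbf V\subseteq\mathbf O$. We consider three families:

- $\mathcal T_{\rm test}$ contains the test-wise queries, where $\mathbf V=\{O_i,O_j\}\cup\mathbf W$.
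- $\mathcal T_{\rm wrap}$ adds the list-wise queries, where $\mathbf V=\mathbf O$. The wrapper of [18] draws on this family.
- $\mathcal T_{\rm all}$ contains every query.

We say that $O_i$ *causes* $O_j$ if a directed path from $O_i$ to $O_j$ avoids $\mathbf S$. This is ordinary ancestry when selection variables have no children. A *causal statement* asserts or denies that $O_i$ causes $O_j$.

**Definition 1.** A $\mathcal T$-*rival* of a model $\mathbb G$ is a model with the same observed variables, the same pattern and the same answers on $\mathcal T$. A causal statement is *identified* by $\mathcal T$ if it holds in every $\mathcal T$-rival. The problem $\mathrm{IDENT}(\mathcal T)$ takes a model and a causal statement, and asks whether the statement is identified.

An algorithm that receives the pattern and an oracle for $\mathcal T$ is *sound and complete* if it outputs exactly the identified statements. This is the usual meaning of completeness for constraint-based methods; compare [5].

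Our basic way to prove a cause is the Y-structure argument [10, 22], in the following form.

**Lemma 1.** Let $\mathbf J\supseteq\mathbf S$ and $A\perp_d B\mid\mathbf J$. Suppose that there are paths from $A$ to $Y$ and from $B$ to $Y$, both active given $\mathbf J$ and both containing $X$ as a non-collider. Then $X$ causes $Y$, and $X$ does not cause $B$.

*Proof.* If $X\in\mathbf{An}(\{A,B\}\cup\mathbf J)$, then (M′) joins both $A$ and $B$ to $X$ in the moral graph of this set while avoiding $\mathbf J$. This contradicts (M). Hence $X\notin\mathbf{An}(\{A,B\}\cup\mathbf J)$.

Now follow the first path along an edge that leaves $X$. We can reach neither $A$ nor a collider by directed edges. We therefore reach $Y$ by a directed path that avoids $\mathbf J$. ∎

**Example 1.** Take $A\to X\leftarrow B$, $X\to Y$ and $X\to R$. Let $\{R\}$ be the mechanism of $X$, and let the other variables be complete. The list-wise answers are those of the undirected graph with edges $AB$, $AX$, $BX$ and $XY$. Selection alone can produce these answers, so the wrapper's output establishes no cause.

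In any $\mathcal T_{\rm test}$-rival, however, $A$ and $B$ are separated given $\mathbf S$, and each has an active path to $Y$. Both paths become blocked when we add $X$ and its mechanism. They contain no indicator by Assumption 1, so $X$ is a non-collider on both. By Lemma 1, the tests identify that $X$ causes $Y$.

## 4 Missingness as Gated Coloring

### 4.1 The Coloring Problem

**Definition 2.** A *gated coloring instance* has a set $\boldsymbol\Lambda$ of *switches*, a set $\mathbf C$ of *colors*, and a set of *demands*. It also specifies:

1. a monotone formula $\beta$ over the switches;
2. a list $\mathbf C_d\subseteq\mathbf C$ and a monotone formula $\gamma_d$ for each demand $d$;
3. a symmetric *conflict* relation on distinct demands, under which demands with different lists always conflict.

Formulas may be constant. A set $\mathbf Z\subseteq\boldsymbol\Lambda$ is *legal* if $\beta(\mathbf Z)=0$. A demand $d$ is *active* at $\mathbf Z$ if $\gamma_d(\mathbf Z)=1$.

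A *solution* is a family of monotone formulas $\varphi_{d,C}$ for $C\in\mathbf C_d$. We say that $d$ *holds* $C$ at $\mathbf Z$ if $\varphi_{d,C}(\mathbf Z)=1$. We require at every legal $\mathbf Z$ that

- a demand holds some color if and only if it is active, and
- conflicting demands hold no common color.

A *relaxed solution* is defined in the same way after adding one spare color $E$ to every list.

Monotonicity means that a color taken at a small set of switches must be kept at every larger set. This forces choices to be made with partial information, the source of NEXP-hardness in [2, 13].

### 4.2 The Two Models

We first implement an edge controlled by a nonconstant monotone formula $g$. Take the two-terminal series-parallel contact network of $g$ [16]. Make each internal node a new parentless latent variable. Replace each contact labeled by a switch with a new childless indicator in that switch's mechanism, whose parents are the two ends of the contact.

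For $O_i\to_g O_j$, one terminal is $O_i$ and the other is a new parentless latent parent of $O_j$. For $O_i\leftrightarrow_g O_j$, the terminals are new parentless latent parents of $O_i$ and of $O_j$. A constant $g$ gives the plain edge if true and nothing if false.

The observed variables are the switches, which are isolated vertices, and the *core*
$$\mathbf O_c=\mathbf C\cup\mathbf U\cup\{E,H,A,B,X,Y\},\qquad \mathbf U=\{U_d: d\text{ a demand}\}.$$
The variables in $\mathbf C\cup\{E,X\}$ share a mechanism $M_*$. Each switch has its own mechanism, which we pad with an isolated indicator. All other variables are complete.

Given a relaxed solution $\varphi$, we add:

1. $H\to C$ for all $C\in\mathbf C\cup\{E\}$, together with $H\to A$, $E\to Y$ and every $U_d\to Y$;
2. $C\to_{\varphi_{d,C}}U_d$ for all $d$ and all $C\in\mathbf C_d\cup\{E\}$;
3. $U_d\leftrightarrow U_{d'}$ for distinct demands that do not conflict;
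4. an edge $\leftrightarrow_\beta$ between every two core variables;
5. one childless indicator of $M_*$ for each set $\mathbf C'$ that is a list or equals $\mathbf C$.

The indicator in item 5 has the parent set
$$\mathbf P(\mathbf C')=\{U_d:\mathbf C_d=\mathbf C'\}\cup\mathbf C'\cup\{E\},$$
enlarged by $\{A,B,X\}$ when $\mathbf C'=\mathbf C$.

We finish the graph in one of two ways:
$$\mathbb G(\varphi):\quad A\to X\leftarrow B,\quad X\to Y;$$
$$\mathbb G'(\varphi):\quad E\to A,\quad X\to B,\quad X\leftrightarrow Y.$$
We form $\mathbb G'(\varphi)$ only when $\varphi$ is a solution, setting every $\varphi_{d,E}$ to false.

Both graphs are acyclic and have $\mathbf S=\emptyset$. All their indicators are childless, so both are models. Their size is polynomial in the size of the instance and of $\varphi$.

The first model uses $X$ to connect both $A$ and $B$ to $Y$, which leaves $E$ free as a color. A model in which $X$ does not cause $Y$ will need $E$ for one of these connections. It must then manage with the original colors.

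## 5 Graph Theory

### 5.1 Moral Graphs and Links

Let $\mathcal N(\mathbf V)$ be the moral graph of $\mathbf{An}(\mathbf V\cup\mathbf S_{\mathbf V})$ with $\mathbf S_{\mathbf V}$ removed. Let $\mathcal K(\mathbf V)$ be the graph on $\mathbf V$ that joins two variables when they are d-connected given $\mathbf S_{\mathbf V}$ and the rest of $\mathbf V$. The graphs $\mathcal K(\mathbf V)$ record exactly the test-wise answers. The next two lemmas recast the monotonicity argument of [18, Lemma 1].

**Lemma 2.** In any model, if $\mathbf V\subseteq\mathbf V'$, then $\mathcal N(\mathbf V)$ is a subgraph of $\mathcal N(\mathbf V')$. The members of $\mathbf V'$ along any path of $\mathcal N(\mathbf V)$ form a path of $\mathcal K(\mathbf V')$.

*Proof.* The ancestral set grows with $\mathbf V$. By Assumption 1, the smaller one contains no member of $\mathbf S_{\mathbf V'}\setminus\mathbf S_{\mathbf V}$, so none of its vertices is newly removed. By (M), two variables are adjacent in $\mathcal K(\mathbf V')$ exactly when $\mathcal N(\mathbf V')$ joins them by a path with no interior vertex in $\mathbf V'$. ∎

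Fix a selection set $\mathbf S'$. An $\mathbf S'$-*link* is a nonempty walk with observed ends and unobserved interior, on which an interior occurrence is a collider exactly when it lies in $\mathbf S'$. Its *type* records its ends and the tail or arrowhead at each. A link is *essential* if its ends differ or if it is a loop with two tails.

A *route* given $\mathbf W$ is a sequence of links whose junctions are colliders exactly when they lie in $\mathbf W$. By (W), two variables are d-connected given $\mathbf W\cup\mathbf S'$ exactly when a route joins them.

**Lemma 3.** (i) In a model, no non-collider on a link is an indicator. Hence an $\mathbf S'$-link is an $\mathbf S''$-link whenever $\mathbf S'\subseteq\mathbf S''$.

(ii) In any DAG, a route with the fewest links uses only essential links. The essential types therefore determine all d-separations among observed variables given $\mathbf W\cup\mathbf S'$.

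*Proof.* (i) A non-collider lies outside $\mathbf S'$ and is an ancestor of an end or of a member of $\mathbf S'$. Assumption 1 prevents it from being an indicator.

(ii) A loop at the start or end of a route can be dropped. Take an interior loop at $O_i$ with at least one arrowhead. If $O_i\in\mathbf W$, both neighboring links point into $O_i$. If $O_i\notin\mathbf W$, the link next to that arrowhead has a tail at $O_i$. In both cases, dropping the loop leaves a route. ∎

### 5.2 The Tests Conceal the Coloring

Let $\mathcal F$ be the undirected graph formed by the cliques $\mathbf P(\mathbf C')$ and the edges from $H$ to $\mathbf C\cup\{E,A\}$. Let $\mathcal F^+$ add the clique $\mathbf U\cup\{E,X,Y\}$. We say that a query *involves* $Y$ if $Y\in\{O_i,O_j\}\cup\mathbf W$.

**Lemma 4.** All models $\mathbb G(\varphi)$ and $\mathbb G'(\varphi)$ of a given instance agree on $\mathcal T_{\rm all}$. A switch is always separated from every other observed variable. For two core variables, with $\mathbf Z=\mathbf V\cap\boldsymbol\Lambda$, the answers are as follows.

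(a) If $\mathbf Z$ is illegal, they are connected.

(b) Suppose that $\mathbf Z$ is legal and $\mathbf V$ misses $\mathbf C\cup\{E,X\}$. They are connected if the query involves $Y$. Otherwise the answer is that of the graph with $H\to A$, with $H\to U_d$ for active $d$, and with $U_d\leftrightarrow U_{d'}$ for non-conflicting demands.

(c) Suppose that $\mathbf Z$ is legal and $\mathbf V$ meets $\mathbf C\cup\{E,X\}$. The answer is given by separation in $\mathcal F^+$ if the query involves $Y$, and in $\mathcal F$ otherwise.

*Proof.* Switches are isolated. The network of $g$ supplies a link between its two observed ends exactly when $g(\mathbf Z)=1$, and this link has the type of the plain edge. Item 4 of the construction then gives (a).

Now let $\mathbf Z$ be legal. Form a DAG $\mathbb D$ by replacing each controlled edge with the plain edge if $g(\mathbf Z)=1$, and deleting it otherwise. The model has the same essential types as $\mathbb D$, except possibly for extra loops with two tails at vertices $C\in\mathbf C\cup\{E\}$.

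A shortest route contains no such loop. Both neighboring links would have to point into $C$, or we could drop the loop. Both would then be the edge $H\to C$. No essential link points into $H$, so we could drop all three links. We may therefore answer the query in $\mathbb D$.

In case (b), we do not condition on $M_*$. Each of $H,A,B,U_d$ has a collider-free path into $Y$ whose interior misses $\mathbf V$:

- $H\to E\to Y$ and $U_d\to Y$ in both models;
- $A\to X\to Y$ and $B\to X\to Y$ in $\mathbb G$;
- $A\leftarrow E\to Y$ and $B\leftarrow X\leftrightarrow Y$ in $\mathbb G'$.

If the query involves $Y$, then one of these paths, or two joined at $Y$, satisfies (W).

Otherwise we can remove $Y$ and $M_*$, which are childless, and treat $\mathbf C\cup\{E,X\}$ as unobserved. The colors supply $H\to U_d$ exactly for active $d$. They supply $U_d\leftrightarrow U_{d'}$ only for non-conflicting demands, which are already joined by item 3. The vertex $X$ supplies no essential link in either model. In $\mathbb G'$, the only remaining child of $E$ is $A$, so $E$ merely repeats $H\to A$. Lemma 3(ii) gives (b).

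In case (c), we condition on $M_*$ and apply (M). The ancestral set contains every core variable other than $Y$, and it contains $Y$ exactly when the query involves it. Moralizing at $M_*$ creates the cliques $\mathbf P(\mathbf C')$, so all edges of $\mathcal F$ appear.

No other connection arises without $Y$. The colors held by $d$ lie in $\mathbf P(\mathbf C_d)$. Non-conflicting demands have the same list, so connections through their latent parents also stay in that clique. The observed families $\{A,B,X\}$ in $\mathbb G$, and $\{H,E,A\}$ and $\{X,B\}$ in $\mathbb G'$, are already cliques of $\mathcal F$.

Finally, $Y$ adds the clique $\mathbf U\cup\{E,X,Y\}$. In $\mathbb G'$, the connections to $X$ pass through the latent parent of $X$ and $Y$, which is the only parent of $X$ in $\mathbb D$. This proves (c).

None of these answers depends on $\varphi$ or on which of the two models we use. ∎

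### 5.3 A Dissenting Rival Reveals a Coloring

The next lemma places no restriction on the rival's latent variables, selection variables or number of indicators.

**Lemma 5.** Suppose that in some $\mathcal T_{\rm test}$-rival of $\mathbb G(\varphi)$, either $X$ does not cause $Y$ or $X$ causes $B$. Then the instance has a solution.

*Proof.* All graphs $\mathcal N(\cdot)$ below belong to the rival. Its graphs $\mathcal K(\cdot)$ are given by Lemma 4. Switches are isolated in $\mathcal K(\mathbf O)$, so by Lemma 2 no path of any $\mathcal N(\mathbf V)$ joins a switch to another observed variable.

Let $d$ hold $C\in\mathbf C_d$ at $\mathbf Z$ when $d$ is active and $U_d$ is connected to $C$ in
$$\mathcal N(\mathbf Z\cup\{H,U_d\})-H.$$
This condition is monotone in $\mathbf Z$ by Lemma 2, so a monotone formula expresses it. Fix a legal $\mathbf Z$.

*Conflicting demands hold no common color.* Otherwise $U_d$ and $U_{d'}$ are connected in $\mathcal N(\mathbf Z\cup\{H,U_d,U_{d'}\})-H$. They are then adjacent in $\mathcal K(\mathbf Z\cup\{H,U_d,U_{d'}\})$, contrary to Lemma 4(b).

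*An active demand $d$ holds a color.* Lemma 4(b) and (M) give a path $\rho$ from $U_d$ to $H$ in $\mathcal N(\mathbf Z\cup\{H,U_d\})$. Apply Lemmas 2 and 4(c) with $\mathbf V'=\mathbf Z\cup(\mathbf O_c\setminus\{Y\})$. The core vertices of $\rho$ other than $Y$ then form a path in $\mathcal F$.

If $\mathbf C_d=\mathbf C$, the vertex before $H$ on this path lies in $\mathbf C_d\cup\{E,A\}$. Otherwise the first vertex outside $\{U_{d'}:\mathbf C_{d'}=\mathbf C_d\}$ lies in $\mathbf C_d\cup\{E\}$. It thus suffices to show that $\rho$ avoids $A$ and $E$.

Put
$$\mathbf T=\mathbf Z\cup\mathbf U\cup\{H\},\qquad \mathbf J=\mathbf T\cup\mathbf S_{\mathbf T},\qquad \mathcal N^*=\mathcal N(\mathbf T\cup\{A,B\})-H.$$
By Lemma 4(b), the only edge at $A$ or $B$ in $\mathcal K(\mathbf T\cup\{A,B\})$ is $AH$. Lemma 2 therefore gives
$$\mathcal N^*\text{ has no path from }\{A,B\}\text{ to }\mathbf U.\tag{1}$$
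Since $\rho-H$ lies in $\mathcal N^*$, the path $\rho$ avoids $A$.

Suppose that $\rho$ contains $E$, so that $E\in\mathbf{An}(\mathbf J)$. The variables $A,B,Y$ are complete, so adding them to $\mathbf T$ leaves the selection set unchanged. Lemma 4(b) now gives $A\perp_d B\mid\mathbf J$. It also gives paths $\pi_A$ and $\pi_B$, from $A$ and $B$ to $Y$, that are active given $\mathbf J$.

By (M′) and Lemma 2, the ends and core non-colliders of each of these paths form a path in $\mathcal F^+$ that avoids $\mathbf T$. The neighbors of $Y$ in $\mathcal F^+$ are $\mathbf U\cup\{E,X\}$. Each of $\pi_A$ and $\pi_B$ therefore contains $E$ or $X$ as a non-collider.

By Lemma 1 and our hypothesis, they cannot both contain $X$ as a non-collider. One of them thus contains $E$ as a non-collider. Since $E\in\mathbf{An}(\mathbf J)$, fact (M′) joins $A$ or $B$ to $E$ in $\mathcal N^*$. Together with $\rho$, this contradicts (1). ∎

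**Proposition 1.** Let $\varphi$ be a relaxed solution and let $\mathcal T_{\rm test}\subseteq\mathcal T\subseteq\mathcal T_{\rm all}$. The following are equivalent for $\mathbb G(\varphi)$:

1. the instance has no solution;
2. $\mathcal T$ identifies that $X$ causes $Y$;
3. $\mathcal T$ identifies that $X$ does not cause $B$.

*Proof.* Lemma 5 shows that 1 implies 2 and 3. If $\psi$ is a solution, then $\mathbb G'(\psi)$ is a $\mathcal T$-rival by Lemma 4, and it falsifies both statements. ∎

### 5.4 Rivals of Bounded Size

Definition 1 ranges over infinitely many rivals. The following normal form makes the search finite.

**Lemma 6.** Every model $\mathbb G$ has a $\mathcal T_{\rm all}$-rival $\mathbb G^\circ$ with $O((q+1)2^qp^2)$ vertices that satisfies the same causal statements.

*Proof.* Start from $\mathbf O$ and one isolated indicator per mechanism. For distinct variables, add $O_i\to O_j$ or $O_i\leftrightarrow O_j$ whenever $\mathbb G$ has a collider-free link of that type. Such a link exists under every selection set by Lemma 3(i).

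Next take each of the $2^q$ selection sets $\mathbf S'$ and each essential type attained by an $\mathbf S'$-link with a collider. Choose one such link $\lambda$, from $O_i$ to $O_j$, and add a chain of new vertices
$$R_1\leftrightarrow R_2\leftrightarrow\cdots\leftrightarrow R_n.$$
Place $R_1$ in whichever of $\mathbf S,M_1,\dots,M_q$ contains the first collider of $\lambda$. Place $R_n$ in the same way according to the last collider. Between them, put one indicator for each mechanism contained in $\mathbf S'$. Attach $O_i$ by $O_i\to R_1$ if $\lambda$ has a tail there, and by $O_i\leftrightarrow R_1$ otherwise. Attach $O_j$ to $R_n$ likewise.

Every $R_k$ is childless. The directed paths between observed variables therefore use only the edges of the first step. It follows that $\mathbb G^\circ$ is a model with the same causal statements. There are $O(p^2)$ types, so it has the stated size.

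Fix a selection set $\mathbf S''$, identified across the two models by its mechanisms. Every essential type of $\mathbb G$ occurs in $\mathbb G^\circ$ by construction. Conversely, an essential $\mathbf S''$-link of $\mathbb G^\circ$ is of one of three kinds.

- It comes from the first step. Its type then occurs in $\mathbb G$.
- It crosses a chain built for $\mathbf S'$. Then $\mathbf S'\subseteq\mathbf S''$, so $\lambda$ is an $\mathbf S''$-link by Lemma 3(i).
- It enters and leaves a chain through the same edge, say $O_i\to R_1$. The first collider of $\lambda$ then lies in $\mathbf S''$. Following $\lambda$ to that collider and back gives a loop with two tails, which is an $\mathbf S''$-link by Lemma 3(i).

The essential types thus coincide, and Lemma 3(ii) finishes the proof. ∎

## 6 Complete Algorithms with Test-Wise Deletion

**Theorem 1.** Let $\mathcal T$ be $\mathcal T_{\rm test}$, $\mathcal T_{\rm wrap}$ or $\mathcal T_{\rm all}$. Under Assumption 1, with no bound on the number of indicators per mechanism, $\mathrm{IDENT}(\mathcal T)$ is coNEXP-complete. Hardness holds separately for assertions and denials of causation. It persists if all models must have childless indicators and no selection variables.

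*Proof.* To show that a statement is not identified, guess a falsifying rival of the size given by Lemma 6. Then compare its answers on the at most $p^23^p$ queries. This places the problem in coNEXP.

For hardness, take an instance $\Phi$ of oracle-3-satisfiability. Conjoin the conditions $i_1=i_2\Rightarrow t_1=t_2$ and $i_1=i_3\Rightarrow t_1=t_3$. The instance is now positive exactly when there are three functions $f_1,f_2,f_3$ such that $\Phi$ is always true at $t_k=f_k(i_k)$.

Introduce switches $z_{\ell,0}$ and $z_{\ell,1}$ for every variable $\ell$ of $\Phi$, and put
$$\beta=\bigvee_\ell\,(z_{\ell,0}\wedge z_{\ell,1}).$$
Legal sets are then partial assignments. Use six colors $(k,c)$, with $k\in\{1,2,3\}$ and $c\in\{0,1\}$. Use eleven pairwise conflicting demands:

- Demand $k\in\{1,2,3\}$ has the list $\{(k,0),(k,1)\}$. It is active when all bits of $i_k$ are assigned.
- Demand $t\in\{0,1\}^3$ has the list $\{(1,t_1),(2,t_2),(3,t_3)\}$. It is active when the assignment is total, ends in $t$ and falsifies $\Phi$.

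On legal sets, these conditions have monotone formulas of polynomial size: push negations to the leaves and replace each literal by its switch.

At most one demand $t$ is active at a legal set. We therefore obtain a relaxed solution $\varphi$ by giving $(k,0)$ to demand $k$ and $E$ to demand $t$ whenever they are active. Thus $\mathbb G(\varphi)$ can be built in polynomial time.

Suppose that $f_1,f_2,f_3$ exist. Let demand $k$ hold $(k,c)$ when $\mathbf Z$ contains the switches of some value of $i_k$ with $f_k(i_k)=c$. Let demand $t$ hold $(k,t_k)$ when it is active and demand $k$ holds $(k,1-t_k)$. These conditions are monotone, and no color is shared at a legal set. An active $t$ falsifies $\Phi$, so $t_k\ne f_k(i_k)$ for some $k$, and $t$ holds a color. We have a solution.

Conversely, take a solution. For each value of $i_k$, consider the legal set that assigns only $i_k$. Demand $k$ holds some color $(k,c)$ there, and we set $f_k(i_k)=c$. Suppose that a total assignment with every $t_k=f_k(i_k)$ falsifies $\Phi$. By monotonicity, each demand $k$ still holds $(k,t_k)$ at that assignment. The active demand $t$ then has no available color, a contradiction.

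By Proposition 1, each of its two statements is identified exactly when $\Phi$ is a negative instance. The final claim follows because $\mathbb G$ and $\mathbb G'$ both obey the stated restrictions. ∎

The difficulty already begins with a single indicator.

**Theorem 2.** Under Assumption 1, $\mathrm{IDENT}(\mathcal T_{\rm all})$ is in coNP for every fixed $q$. For each of the three families, the problem is coNP-hard for models with no selection variables and five incomplete variables governed by one childless indicator. It remains so if each of the five has its own single indicator. In particular, $\mathrm{IDENT}(\mathcal T_{\rm wrap})$ is coNP-complete for $q=1$.

*Proof.* For fixed $q$, Lemma 6 gives rivals of polynomial size. For each selection set $\mathbf S'$, let $\mathbf V'$ contain every $O_i$ with $\mathbf S_{\{O_i\}}\subseteq\mathbf S'$. Two models agree on all queries with selection set $\mathbf S'$ exactly when their maximal ancestral graphs over $\mathbf V'$ given $\mathbf S'$ are Markov equivalent. These graphs can be constructed and compared in polynomial time [1, 14]. This proves membership. When $q=1$, every query is equivalent to one in $\mathcal T_{\rm wrap}$.

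For hardness, take a planar graph of maximum degree four. Let its vertices be the demands and its edges the conflicts. Use no switches, set $\beta=0$ and every $\gamma_d=1$, and give every demand the list $\mathbf C=\{1,2,3\}$. A four-coloring is a relaxed solution, and a solution exists exactly when the graph is three-colorable. The mechanism $M_*$ has one indicator and governs the five variables $\mathbf C\cup\{E,X\}$. Now apply Proposition 1.

We may instead give each of these variables its own copy of the indicator. Every nonempty set of copies creates the same moral edges, so Lemma 4 still holds. The proof of Lemma 5 never uses that the mechanism is shared. ∎

We finally turn to algorithms that see only the oracle.

**Theorem 3.** Let $\mathcal T$ be any of the three families, and allow all models satisfying Assumption 1.

(i) A sound and complete algorithm runs in time $2^{2^{O(p)}}$.

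(ii) Under ETH, no sound and complete algorithm runs in time $2^{2^{o(p)}}$, even if each oracle answer takes one step.

(iii) No sound proof system with polynomial-time checking gives every identified statement a proof of length polynomial in the size of the true model.

*Proof.* (i) Ask every query in $\mathcal T$. Enumerate all models with the given pattern and within the size bound of Lemma 6. That bound is $2^{O(p)}$, so there are $2^{2^{O(p)}}$ such models. Keep those that agree with the oracle, and output the statements that hold in all of them. Lemma 6 shows that these are exactly the identified statements.

(ii) Given a 3-CNF formula on $n$ variables, put $r=0$ and $s=\lceil\log_2n\rceil$. Let $\Phi$ be false exactly when $(i_1,i_2,i_3)$ lists the variables of a clause and $(t_1,t_2,t_3)$ falsifies that clause. Then $\Phi$ has size polynomial in $n$, and it is a positive instance exactly when the formula is satisfiable.

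The model in the proof of Theorem 1 has 23 core variables and $2(3s+3)$ switches, so $p=6s+29$. We can answer each of its queries in time polynomial in $n$. An algorithm with running time $2^{2^{o(p)}}$ would therefore solve 3-SAT in time $2^{n^{o(1)}}$.

(iii) Such a system would put $\mathrm{IDENT}(\mathcal T)$ in NP. Theorem 1 would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$. Taking complements gives $\mathrm{NEXP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem [17]. ∎

Part (iii) excludes the natural repair of adding orientation rules to FCI. There are only $O(p^2)$ marks and causal statements to derive. If each rule application has a polynomially long, efficiently checkable justification, such as a path and its separating sets, then so does the whole derivation.

Under ETH, part (ii) excludes a much more expensive repair. One cannot reach completeness by running FCI on all $2^p$ sets of columns and combining the outputs in time $2^{\mathrm{poly}(p)}$.

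## 7 Conclusion

The wrapper of [18] leaves identifiable causal relations unreported, and we have determined the worst-case cost of reporting all of them. The problem is coNP-complete with one mechanism and coNEXP-complete in general. The monotonicity that makes the wrapper sound also drives the lower bound, because an explanation chosen for one set of columns must survive in every larger set.

Two limits remain. The rivals behind Theorems 1 and 3 may use exponentially many indicators, which the model of [18] permits. For missingness graphs with one indicator per variable [12], we prove only coNP-hardness. Our results also concern CI tests among the measured variables, in the faithful oracle setting (see [11] for the existence of faithful distributions). Methods that test the indicators themselves or reweight the rows [21] use further information.

## 8 Appendix: Heuristic Test-Wise Deletion

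The appendix of [18] studies a heuristic that asks only test-wise queries. Example 1 shows that these queries can identify a cause when some variables are complete. They never can when every variable has a mechanism of its own.

**Proposition 2.** Let $\mathbb G$ be a model in which every observed variable has its own mechanism. Then $\mathbb G$ has a $\mathcal T_{\rm test}$-rival, possibly with exponentially many indicators, in which no observed variable has a parent.

*Proof.* Let $\mathcal H(\mathbf V)$ be the graph on $\mathbf O$ that joins two variables when $\mathcal N(\mathbf V)$ connects them by a path with unobserved interior. It grows with $\mathbf V$ by Lemma 2, and it determines $\mathcal K(\mathbf V)$ by (M).

Start from $\mathbf O$ and one isolated indicator per mechanism. For every nonempty $\mathbf V$ and every edge $O_iO_j$ of $\mathcal H(\mathbf V)$, add a new chain
$$O_i\to R_1\leftrightarrow\cdots\leftrightarrow R_{|\mathbf V|}\leftarrow O_j,$$
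with one indicator from the mechanism of each member of $\mathbf V$. All indicators are childless, so this is a model, and no observed variable has a parent.

In the new graph $\mathcal N(\mathbf V')$, this chain joins its ends exactly when $\mathbf V\subseteq\mathbf V'$. The new graph $\mathcal H(\mathbf V')$ is therefore the union of the old graphs $\mathcal H(\mathbf V)$ over nonempty $\mathbf V\subseteq\mathbf V'$. That union is the old $\mathcal H(\mathbf V')$, so all test-wise answers agree. ∎
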